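# The Memory–Regret Trade-off in Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong reinforcement learning (RL) agent meets a long stream of tasks and can keep only part of what it learns. We determine how its regret depends on its memory, up to logarithmic factors in both. The agent has a library of $M$ single-task learners. Each task can be learned by an unknown one of them, with regret $\sqrt{ds}$ in $s$ episodes. Task boundaries are hidden and the order of tasks is arbitrary.

Charge each task the number of distinct learners needed since its own learner was last needed. If this number exceeds $N$, or the learner is new, charge $M$ instead. Let $C_N$ be the total charge. We propose SHELF (**S**elf-financed **H**ierarchical **E**xploration with **L**earned **F**orgetting), which stores $\widetilde O(N)$ bits besides polylogarithmically many running learners. On every task sequence, its regret over $T$ episodes is $\widetilde O(\sqrt{dTC_N})$. We prove a matching lower bound for every memory size and every recurrence profile. For i.i.d. tasks, we obtain the optimal number of episodes per task in terms of the task frequencies and the memory.

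## 1 INTRODUCTION

A lifelong agent must notice when a task calls for something new, and it must avoid searching again for what it has already found. This is the *stability–plasticity dilemma* (Khetarpal et al., 2022). Both demands have a price. Looking for something new uses episodes. Remembering uses storage, and it also uses episodes, because the agent can only tell whether a stored skill applies by trying it.

Z. Zhang et al. (2025) approach the dilemma through a *world policy*, a distribution from which the initial policy for each task is drawn. They ask how performance depends on the number of retained tasks, and how many samples are needed. Their answer is a PAC-Bayes bound for one algorithm, which leaves two questions open:

1. What is the smallest regret that *any* lifelong agent can achieve with a given memory, and which property of the task stream determines it?
2. How many episodes per task are necessary and sufficient with that memory?

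We answer both for agents that choose among black-box single-task learners. The relevant property of the stream is the miss curve of a least-recently-used cache. Squared regret behaves like the cost of searching a list: a learner at depth $r$ in memory costs $r$, and one outside memory costs a scan of the whole library.

This correspondence is not automatic. A cache is told which item is requested and when. Our agent sees neither. It receives noisy returns, and learners that it will never need may look good for a while and compete for its memory.

**Our Contributions.**

- We give an algorithm with regret $\widetilde O(\sqrt{dTC_N})$ for every memory parameter $N$ and every task sequence (Theorem 1). It needs no task boundaries, number of tasks, task distribution, or separation between tasks.
- We prove that this trade-off is optimal for every miss curve (Theorem 2), even against agents that are told the boundaries.
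- For i.i.d. tasks, we derive matching bounds on the number of episodes per task (Theorem 3). Power-law task frequencies give a power law in memory.

## 2 RELATED WORKS

**Lifelong Reinforcement Learning:** Brunskill and Li (2013) study transfer among finitely many well-separated MDPs. Chen et al. (2022) show that continual PAC learning can require memory linear in the number of tasks.

Bousquet and Warmuth (2002) exploit recurring experts under full information. Zheng et al. (2019) obtain such gains under bandit feedback when losses are sparse. Closest to our problem, Azizi et al. (2022) consider $K$ bandit tasks of length $\tau$ whose good arms lie in a set of $n$ out of $M$ arms. Without identifiability assumptions, they obtain regret $\widetilde O(n^{3/2}K\sqrt\tau+n^{4/3}M^{1/3}K^{2/3}\tau)$. These regret bounds do not limit storage.

**Switching and Model Selection:** For $M$ arms and $K$ segments, the switching regret is $\widetilde O(\sqrt{MKT})$ when $K$ is known (Auer et al., 2002). M. Zhang (2026) removes the need to know $K$ against oblivious adversaries. Wei and Luo (2021) make one optimistic RL algorithm robust to change. Agarwal et al. (2017) compete with the best fixed learner in a library.

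**Bounded-Memory Online Learning:** The memory–regret trade-off against one fixed expert was settled by Srinivas et al. (2022), Peng and Zhang (2023), and Peng and Rubinstein (2023). Under bandit feedback with polylogarithmic memory, Braverman et al. (2026) and Brukhim et al. (2026) obtain $T^{2/3}$ rates. Xing et al. (2026, Appendix D) report $\widetilde O(\sqrt{MT})$ against a fixed arm. These results do not say what additional memory buys when tasks recur.

**Ideas We Build On:** Reuse distances and move-to-front costs are due to Mattson et al. (1970) and Sleator and Tarjan (1985). From Peng and Zhang and from Peng and Rubinstein we take random admission, dyadic reviews, protecting senior entries from junior ones, and asking whether an entry would have survived. Braverman et al. separate evaluation from exploitation to remove dependencies.

Our trial uses a multiplicative bet that favors a reference (Even-Dar et al., 2008; Sani et al., 2014). Searching dyadic intervals for local improvements appears in M. Zhang (2026), and paying for exploration with negative regret appears in Qian and Wei (2026). Our outer layer resembles online boosting (Beygelzimer et al., 2015). The main new ingredient is a retention rule that works at all reuse distances at once, together with its analysis (Lemma 5).

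## 3 PRELIMINARIES

### 3.1 Reinforcement Learning

In episode $t=1,\dots,T$, the agent runs a policy $\pi_t$ in an episodic MDP $\mathcal M_t$. A policy is any rule that maps the history of the episode to an available action. The agent observes the trajectory, whose return lies in $[0,1]$ and has mean $J_t(\pi_t)$. The MDPs are fixed in advance and may differ in states, actions, transitions and rewards.

Given benchmark values $v_t\in[0,1]$, also fixed in advance, define
$$\mathrm{Reg}=\sum_{t=1}^T\big(v_t-\mathbb E J_t(\pi_t)\big).$$
The main case is $v_t=\max_\pi J_t(\pi)$.

### 3.2 Lifelong Reinforcement Learning

The episodes form $K$ consecutive intervals, called *tasks*. The agent has a library of *learners* $\mathcal A_1,\dots,\mathcal A_M$. A learner holds a policy and may update it when given a trajectory of that policy. Task $j$ has a suitable learner $u_j\in[M]$, in the sense of Assumption 1 below.

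The agent does not know $K$, the boundaries, or $u=(u_1,\dots,u_K)$. Its memory is what it keeps between episodes.

### 3.3 Reuse Distance

Let $j'<j$ be the last task with $u_{j'}=u_j$. The *reuse distance* $r_j$ is the number of distinct values among $u_{j'+1},\dots,u_j$. If there is no such $j'$, set $r_j=\infty$. The *miss curve* is
$$f_u(n)=\#\{j:r_j>n\},\qquad n\ge0.$$
It counts the misses of a least-recently-used cache of size $n$.

For $1\le N\le M$, let $\phi_N(r)=r$ if $r\le N$, and $\phi_N(r)=M$ otherwise. Define
$$C_N(u)=\sum_{j=1}^K\phi_N(r_j)=\sum_{n=0}^{N-1}f_u(n)+(M-N)f_u(N).\tag{1}$$
Then $\max\{K,M\}\le C_N(u)\le MK$.

We write $\lambda=\lceil\log_2T\rceil+1$. The letter $c$ denotes positive absolute constants, and $\widetilde O$ hides powers of $\lambda$. A *dyadic interval* is a set $\{a2^k+1,\dots,(a+1)2^k\}$ with integers $a,k\ge0$.

## 4 METHODS

### 4.1 A Black-Box Framework for Lifelong RL

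**Assumption 1 (Suitable Learners).** There is a known $d\ge1$ with the following property. For every task $j$ and all episodes $t_1<\dots<t_s$ in that task, a fresh copy of $\mathcal A_{u_j}$ run on these episodes satisfies
$$\sum_{i=1}^s\big(v_{t_i}-J_{t_i}(\pi_{t_i})\big)\le\sqrt{ds}$$
with probability at least $1-T^{-5}$.

Nothing is assumed about the other learners. Three examples follow.

- **Skills.** Each learner is a fixed policy, and $v_t$ is the value of policy $u_j$. Then $d=1$, and the MDP may change arbitrarily even inside a task.
- **Representations.** Each learner runs LSVI-UCB (Jin et al., 2020) with its own feature map, and task $j$ is a linear MDP for map $u_j$. Then $v_t$ is the optimal value, and $d$ is polynomial in the dimension, the episode length and $\log T$. Every task may have a new optimal policy.
- **Initializations.** Each learner fine-tunes from its own starting point. Then $v_t$ is any value that the right starting point attains at the stated rate.

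### 4.2 An Algorithm Based on the Framework

If $dM>T$, or $T$ is below an absolute constant, our bound is trivial and the agent plays a fixed policy. We exclude these cases from the algorithm and its analysis.

The basic unit is an *epoch* of at most $T'$ episodes, where $T'\le T$ is a power of two. Before each episode, the epoch receives a *reference policy* $\bar\pi_t$, which it tries to improve on.

The epoch draws $(g,h)$ uniformly from the pairs of powers of two in $[1,T']$. It splits its episodes into *blocks* of length $h$, and looks for learners that beat the reference by $g$ on a block. Set
$$\eta=\frac{2\lambda}g,\qquad q=\frac{1000\,d\lambda^2h}{g^2},\qquad\Lambda=30\lambda^3,\qquad m=4N\lambda^2,$$
$$\chi=16\lambda^2q,\qquad V=\frac{\chi T'}h,\qquad\rho=40\lambda^2\chi.$$
Here $\chi$ is the price of testing one learner on one block, measured in successful tests, and $V$ is that price over the whole epoch.

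Call $(g,h)$ *admissible* if $g\le h$ and $(\Lambda+1)q\le1/2$. If the pair is not admissible, the epoch plays the reference throughout.

**Algorithm 1: Trial** (one block, with at most $\Lambda$ learners in numbered *lanes*)

1. Start a fresh copy of each learner. Each occupied lane $i$ is *live* and has wealth $W_i=1/T$.
2. In episode $t$, draw $Z_t$. It equals each of $0,1,\dots,\Lambda$ with probability $q$, equals $\star$ with probability $1/2$, and is blank otherwise.
3. If $Z_t$ is a live lane, play its learner's policy and give that learner the trajectory. If $Z_t=\star$ and $\sum_iW_i$ has never reached $1$, play the policy of live lane $i$ with probability $W_i$. In all remaining cases, play $\bar\pi_t$.
4. Draw $y_t\in\{0,1\}$ with mean equal to the observed return. For each live lane, set
$$X_{i,t}=\frac{y_t}q\big(\mathbf 1[Z_t=i]-\mathbf 1[Z_t=0]\big),\qquad W_i\leftarrow W_i(1+\eta X_{i,t}).$$
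5. A lane stops and *passes* when $W_i\ge1$. Otherwise it stops when $\sum_tX_{i,t}\le-2\lambda g$, or when the block ends.

The memory has $m$ ordered *slots*, each empty or holding the index of one learner. Let $\mathcal D(s)$ be the partition of $\{1,\dots,s-1\}$ into at most $\lambda$ dyadic intervals given by the binary expansion of $s-1$.

**Algorithm 2: Epoch**

Proceed in *stages*. The first has target $S^\star=\sqrt{MV}$. At the start of a stage, empty all slots, number the blocks from $1$, and set $\zeta=\min\{1,S^\star/(4V)\}$. In block $s$:

1. For each slot $i$ and each $I\in\mathcal D(s)$, let $w_i(I)$ count the blocks in $I$ won by the slot's current occupant. Set
$$c_i(I)=\#\{\text{blocks in }I\text{ won by slots }1,\dots,i-1\}+\rho|I|,\qquad\sigma_i=\max_{I\in\mathcal D(s)}\frac{w_i(I)}{w_i(I)+c_i(I)}.$$
An empty slot has $w_i=0$ and $\sigma_i=0$.
2. Empty every slot with $\sigma_i<1/(2N)$.
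3. Independently, nominate each remaining occupant with probability $\min\{1,10\lambda\sigma_i\}$. Independently, with probability $\zeta/m$, fill each empty slot with a uniformly random learner and nominate it.
4. Run a trial on the first $\Lambda$ nominees, assigning lanes in slot order. The lowest slot that passes, if any, *wins* the block.
5. If the stage now has at least $S^\star$ wins, double $S^\star$ and start a new stage.

The nomination probabilities play the role of a world policy. A learner is tried in proportion to its share of recent wins, at the time scale most favorable to it. An epoch recovers a fixed fraction of the reference's regret.

**Proposition 1 (Improving a Reference).** Let $\gamma=10^{-6}\lambda^{-10}$. Under Assumption 1, an epoch run on any fixed set of at most $T'$ episodes, with any fixed reference policies, satisfies
$$\mathbb E\sum_t\big(J_t(\pi_t)-J_t(\bar\pi_t)\big)\ge\gamma\sum_t\big(v_t-J_t(\bar\pi_t)\big)-c\lambda\sqrt{dT'C_N(u)}.$$

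The full algorithm stacks such improvements.

**Algorithm 3: SHELF**

1. Let $\theta=1-\gamma/2$ and $L=\lceil2\lambda/\gamma\rceil$. Let $\nu_l\propto\theta^{L-l}$ be a distribution on *layers* $l=0,\dots,L$.
2. Layer $0$ proposes a fixed policy. Layer $l\ge1$ runs epochs with $T'=1,2,4,\dots$ on the episodes assigned to it. Its reference is the current proposal of layer $l-1$.
3. In each episode, the layers in increasing order propose the policy they would play if the episode were theirs.
4. Draw $l_t\sim\nu$ and play the proposal of layer $l_t$. Only that layer updates its state. The others discard this episode's random choices.

**Theorem 1 (Regret Bound for SHELF).** Under Assumption 1, for every $1\le N\le M$,
$$\mathrm{Reg}\le c\,\lambda^{16}\sqrt{d\,T\,C_N(u)}.$$
SHELF stores $O(N\lambda^{15})$ bits, together with $O(\lambda^{14})$ running copies of learners.

The proofs of Proposition 1 and Theorem 1 are in Appendix §A.1–§A.5.

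**Remarks.** (1) SHELF uses only $T$, $d$, $N$ and the library. The bound therefore holds for the best division into tasks and the best choice of suitable learners in hindsight.

(2) An agent told the boundaries and every $u_j$ would have the guarantee $O(\sqrt{dKT})$. The price of knowing neither is, up to logarithms, the square root of the average charge $C_N/K$.

### 4.3 A Matching Lower Bound

A *$b$-bit agent* is told the task boundaries and the time. It has a read-only random string and unlimited memory inside a task, but carries only $b$ bits from one task to the next.

SHELF becomes such an agent, with $b=O(N\lambda^{15})$, if it stops all live lanes at each boundary. The proof of Theorem 1 is unchanged, because it only needs lanes to pass on blocks inside a task.

For an integer $A\ge1$, let $\mathcal L_A$ be the following library. Episodes have one step, and the actions are $\{0\}\cup([M]\times[A])$. Learner $a$ runs UCB on $\{0\}\cup(\{a\}\times[A])$. On stationary tasks whose best action is available to learner $u_j$, Assumption 1 holds with optimal values $v_t$ and $d=O(A\log T)$.

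**Theorem 2 (Lower Bound for Every Miss Curve).** Let $u\in[M]^K$ with $K\le T$, and let $1\le N\le M$. For every $b$-bit agent with $b\le N/32$, there is a stream of stationary tasks with suitable learners $u'$ in $\mathcal L_A$ such that $f_{u'}\le f_u$ pointwise and
$$\mathrm{Reg}\ge c\min\left\{T,\sqrt{\frac{A\,T\,C_N(u)}{\log(2M)}}\right\}.$$

The proof is in Appendix §A.6. By (1), $f_{u'}\le f_u$ implies $C_N(u')\le C_N(u)$. So Theorems 1 and 2 match on the class of streams below any given miss curve, up to logarithmic factors in regret and memory.

### 4.4 Sample Complexity for I.I.D. Tasks

Suppose that the $K$ tasks are i.i.d. and last $\tau$ episodes each. Let $p_1\ge\dots\ge p_M$ be the probabilities of their suitable learners, in sorted order. Define
$$\bar c_N(p)=\sum_{i\le N}i\,p_i+M\sum_{i>N}p_i.$$

**Theorem 3 (Sample Complexity).**

(a) Under Assumption 1, SHELF with memory parameter $\min\{2N,M\}$ satisfies
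$$\frac{\mathbb E\,\mathrm{Reg}}T\le\widetilde O\left(\sqrt{\frac{d\,(\bar c_N(p)+MN/K)}\tau}\right).$$

(b) Fix $p$, and let $\tau\ge2AM^2$ and $b\le N/32$. For every $b$-bit agent there is a task distribution for $\mathcal L_A$, whose sorted learner probabilities have tail sums at most those of $p$, such that
$$\frac{\mathbb E\,\mathrm{Reg}}T\ge c\sqrt{\frac{A\,\bar c_N(p)}{\tau\log(2M)}}.$$

The proof is in Appendix §A.7. Thus, for $K\ge MN$ and small $\varepsilon$, average suboptimality $\varepsilon$ takes $\widetilde\Theta(d\,\bar c_N(p)/\varepsilon^2)$ episodes per task in the worst case, with memory again measured up to logarithms.

## 5 EXAMPLES

The table omits logarithmic factors and the cap at $T$. The i.i.d. rows assume $K\ge MN$.

| Task stream | Memory | Regret |
|---|---|---|
| Arbitrary | $N=1$ | $\sqrt{dMKT}$ |
| $n$ distinct learners | $N\ge n$ | $\sqrt{dn(K+M)T}$ |
| $n$ distinct learners, worst case | at most $(n-1)/32$ bits | at least $\sqrt{dMKT}$ |
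| I.i.d., $p_i\propto i^{-3/2}$ | $N\le M/2$ | $N^{-1/4}\sqrt{dMKT}$ |
| I.i.d., $p_i\propto i^{-2}$ | $N=M$ | $\sqrt{dKT}$ |

The third row is Theorem 2 for a cyclic $u$ and $N=n-1$. Together with the second row, it shows a threshold: memory well below $n$ is useless in the worst case, and memory $\widetilde O(n)$ suffices.

The fourth row shows a smooth trade-off. In the fifth row every learner eventually appears, so a bound that only counts distinct learners gives no gain. Yet SHELF nearly matches the guarantee of an agent that is told every boundary and every suitable learner.

## 6 CONCLUSION AND FUTURE WORKS

For black-box libraries, the miss curve of the task stream determines the trade-off between memory and regret. One algorithm attains it for all streams.

The result has limits. The logarithmic factors are far too large for practice, and we report no experiments. The environment is oblivious, the guarantee is in expectation, and $d$ must be known. The charge $M$ for a miss is unavoidable for general libraries, but it may be smaller when learners can share data. Finding the trade-off for such structured libraries is a natural next step.

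# Supplementary Material

## A Detailed Proofs

In §A.1–§A.4, fix the episodes and reference policies of an epoch, and renumber these episodes from $1$. Write
$$C=C_N(u),\qquad\delta_t=v_t-J_t(\bar\pi_t),\qquad R=\sum_t\delta_t,\qquad\alpha=\frac1{2\eta}=\frac g{4\lambda}.$$
The *gain* on a set of episodes is the sum of $J_t(\pi_t)-J_t(\bar\pi_t)$ over it. In Lemmas 2–5, $(g,h)$ is a fixed admissible pair.

### A.1 Regret Produces Many Good Blocks

A dyadic interval of the epoch's episodes is *rich* if it lies inside one task and the sum of $\delta_t$ over it is at least $g$. It is *good* if it is rich and has no rich proper dyadic subinterval.

**Lemma 1.** A good interval has length at least $g$, and $\delta_t$ sums to at least $-\lambda g$ over each of its prefixes. If $g>1$, then for some $h$ there are at least $(R/g-2\lambda K)/\lambda^2$ good intervals of length $h$.

*Proof.* The length bound follows from $\delta_t\le1$. A proper suffix of a good interval is a union of at most $\lambda$ proper dyadic subintervals, so its sum is at most $\lambda g$. This gives the prefix bound.

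Partition each task into at most $2\lambda$ dyadic intervals, and keep halving rich intervals until none is left. This terminates because singletons are not rich. After $x$ halvings there are at most $2\lambda K+x$ intervals, each with sum below $g$. Hence there are at least $x\ge R/g-2\lambda K$ rich intervals.

Every rich interval contains a good one, and a good one lies in at most $\lambda$ rich ones. There are at most $\lambda$ possible lengths. ∎

### A.2 Analysis of a Trial

**Lemma 2.** A trial with $n$ occupied lanes, possibly cut short, has expected gain at least $\alpha\big(\mathbb P(\text{some lane passes})-\chi n\big)$.

*Proof.* Put $X_{i,t}=0$ after lane $i$ stops. For a live lane holding the policy $\pi_{i,t}$, the conditional mean of $X_{i,t}$ is $J_t(\pi_{i,t})-J_t(\bar\pi_t)$. Let $W_{i,t}$ be its wealth before episode $t$, and let $o_t$ indicate that the total wealth has not yet reached $1$. The expected gain equals
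$$\mathbb E\sum_t\sum_i\Big(q+\tfrac12o_tW_{i,t}\Big)X_{i,t}.$$

The stopping rule gives $q\sum_tX_{i,t}\ge-2\lambda gq-1$. The sum $\eta\sum_to_t\sum_iW_{i,t}X_{i,t}$ telescopes. Since wealth is nonnegative, it is at least $\mathbf 1[\text{some lane passes}]-n/T$.

So the expected gain is at least $\alpha\,\mathbb P(\text{some lane passes})-n(2\lambda gq+1+\alpha/T)$. Since $gq\ge1$ and $\alpha\le T$, the last bracket is at most $4\lambda gq=\alpha\chi$. ∎

**Lemma 3.** If a block is a good interval inside task $j$, then a lane holding $\mathcal A_{u_j}$ passes with probability at least $1-3T^{-4}$.

*Proof.* Run lane $i$ without its stopping rule. Write
$$X_{i,t}=\delta_t+\xi_t-\frac{\mathbf 1[Z_t=i]}q\big(v_t-J_t(\pi_{i,t})\big),$$
where
$$\xi_t=\frac{\mathbf 1[Z_t=i]}q\big(y_t-J_t(\pi_{i,t})+v_t\big)-\frac{\mathbf 1[Z_t=0]}q\,y_t-\delta_t.$$
The $\xi_t$ are martingale differences with $|\xi_t|\le3/q$ and conditional variance at most $5/q$. Each of the following statements fails with probability at most $T^{-4}$.

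- Every prefix sum of $\xi_t$ is at least $-g/4$. Freedman's inequality bounds the failure probability by $\exp(-qg^2/(184h))$.
- At most $4qh$ episodes have $Z_t\in\{0,i\}$. This is a Chernoff bound, since $qh\ge1000\lambda^2$.
- For every $s$, the learner's regret on its first $s$ episodes is at most $\sqrt{ds}$. To see this, condition on all $Z_t$, apply Assumption 1, and take a union bound over $s$.

When all three hold, the learner's regret divided by $q$ never exceeds $2\sqrt{dh/q}\le g/4$. By Lemma 1, every prefix sum of $X_{i,t}$ then exceeds $-2\lambda g$, and the total is at least $g/2$.

Also, $|\eta X_{i,t}|\le1/2$ and $\eta^2\sum_tX_{i,t}^2\le4\eta^2h/q\le1$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the final wealth satisfies
$$\ln W_i\ge-\ln T+\lambda-1\ge0.\qquad∎$$

### A.3 Analysis of the Memory

The first lemma shows that wins pay for all testing, apart from the random admissions of the first stage.

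**Lemma 4.** (a) In every block, $\sum_i\sigma_i\le\lambda^2$. In particular, at most $m/2$ slots are occupied after Step 2.

(b) If $S$ is the total number of wins in the epoch, the expected gain is at least $\alpha(\mathbb ES-\sqrt{MV})/4$.

*Proof.* (a) Fix $I\in\mathcal D(s)$. Since $c_i(I)\ge\sum_{i'<i}w_{i'}(I)$,
$$\sum_i\frac{w_i(I)}{w_i(I)+c_i(I)}\le1+\frac12+\dots+\frac1T\le\lambda.$$
Sum over the at most $\lambda$ intervals. Each retained occupant has $\sigma_i\ge1/(2N)$, so there are at most $2N\lambda^2=m/2$ of them.

(b) By Lemma 2, it suffices to bound $\chi$ times the expected number of nominations.

In block $s$, we have $\sum_i\sigma_i\le\sum_{I\in\mathcal D(s)}\#\{\text{wins in }I\}/(\rho|I|)$. An interval $I$ belongs to $\mathcal D(s)$ for at most $|I|$ values of $s$, and each win lies in at most $\lambda$ such intervals. So retained occupants contribute at most $\chi\cdot10\lambda\cdot\lambda\,\mathbb ES/\rho=\mathbb ES/4$.

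New occupants in a stage contribute at most $\chi\zeta T'/h\le S^\star/4$ in expectation. Every stage after the first has a target of at most twice the number of wins in the previous stage. So new occupants contribute at most $\sqrt{MV}/4+\mathbb ES/2$ in total. ∎

The next lemma is the core of the proof.

**Lemma 5 (Progress).** Let $\ell\ge1000(\lambda^2C+\lambda^6V)$ be an integer. Suppose that a stage with $S^\star\le\ell/(1000\lambda^4)$ starts while at least $\ell$ good blocks remain. Then, conditionally on the past, it finishes by the end of its $\ell$-th good block with probability at least $1-1/T$.

*Proof.* Call the blocks of the stage up to its $\ell$-th good block the *window*. For a good block $s$, let $u(s)$ be the suitable learner of its task.

**Step 1: an ideal process.** Draw in advance all $Z_t$, the outcome of the reference in each episode, and separate randomness for each combination of block, lane and learner. These determine whether a learner would pass in a given lane of a given block, whatever the other lanes hold. Call this bit its *flag*.

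For each slot $i$ and block $s$, also draw two independent variables.

- $U_{i,s}$ is uniform on $[0,1]$. A retained occupant is nominated if $U_{i,s}\le10\lambda\sigma_i$.
- $\psi_{i,s}$ equals each learner with probability $\zeta/(mM)$, and is blank otherwise. It fills the slot if the slot is empty.

The *ideal process* ignores the target $S^\star$ and has unlimited lanes. It sets the flag of $u(s)$ to $1$ in every lane of every good block $s$. All other flags in the extra lanes are $0$.

The real and ideal processes agree until the stage ends, unless a flag in the first $\Lambda$ lanes was changed or some block has more than $\Lambda$ nominees. By Lemma 3, the first event has probability at most $3\Lambda T^{-3}$.

Lemma 4(a) also holds for the ideal process. So, given the past, the number of nominees in a block is a sum of independent indicators with mean at most $10\lambda^3+1$. It exceeds $30\lambda^3$ with probability at most $e^{-10\lambda^3}$.

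Let $S$ now denote the number of ideal wins in the window. It suffices to show that $\mathbb P(S<S^\star)\le1/(2T)$. Condition on the flags. The process has the following *seniority property*: the history of slots $1,\dots,i$ depends only on their own variables $U$ and $\psi$.

**Step 2: runs.** For $n\ge1$, link each task $j$ with $r_j\le n$ to the previous task with the same learner. Call the resulting chains *$n$-runs*. There are $f_u(n)$ of them. Assign each good block to the run of its task.

At any boundary between blocks, at most $n$ of the $n$-runs have good blocks on both sides. Indeed, let $j$ be the task of the last episode before the boundary. Such a run either contains $j$, or has consecutive tasks $j'<j<j''$ with $r_{j''}\le n$. In both cases, its learner is among the $n$ most recently used in $u_1,\dots,u_j$. Two runs with the same learner cannot both span $j$.

**Step 3: safe starting blocks.** Fix a slot $i$. Let $\kappa=\lceil\log_2M\rceil\le\lambda-1$ and $n_k=\min\{2^k,N\}$. We define sets $F_0\supseteq\dots\supseteq F_\kappa$. The set $F_0$ consists of the good blocks in the window that no lower slot wins.

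For $k<\kappa$, call a dyadic interval $I$ of blocks in the window *$k$-heavy* if
$$c_i(I)>n_k2^k/\lambda.$$
Partition $F_k$ by $n_k$-runs, and cut the parts just after the last block of every $k$-heavy interval. Call the resulting sets *pieces*. Obtain $F_{k+1}$ by deleting the last $\lambda2^{k+1}$ elements of each piece, or the whole piece if it is smaller. By seniority, all these sets depend only on slots below $i$.

The sum of $c_i(I)$ over the dyadic intervals in the window is at most $\lambda(S+40\lambda^2V)$. So there are at most $\lambda^2(S+40\lambda^2V)/(n_k2^k)$ intervals that are $k$-heavy. By Step 2, each cut creates at most $n_k$ new pieces. Therefore
$$|F_k\setminus F_{k+1}|\le2\lambda\,2^kf_u(n_k)+2\lambda^3(S+40\lambda^2V).$$

Next, $\sum_{k<\kappa}2^kf_u(n_k)\le2C$. A task with $r_j\le N$ contributes at most $2r_j$ to this sum, and any other task contributes at most $2M$. Hence, on the event $S<S^\star$,
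$$|F_\kappa|\ge\ell-S-4\lambda C-2\lambda^4(S+40\lambda^2V)\ge3\ell/4.\tag{2}$$

**Step 4: one win leads to $M$ wins.** Write $F_k(a)=\{s\in F_k:u(s)=a\}$. Let $\mathcal G$ be the following event: for every slot $i$, every $k<\kappa$ and every $a$, any $2^k$ consecutive elements of $F_k(a)$ include a block $s$ with $U_{i,s}\le5\lambda/n_k$.

The sets of slot $i$ are independent of its variables $U$, and $n_k\le2^k$. So each requirement fails with probability at most $e^{-5\lambda}$, and
$$\mathbb P(\mathcal G^c)\le m\lambda Te^{-5\lambda}\le4\lambda^3T^{-3}.$$

*Claim.* On $\mathcal G$, let $0\le k\le\kappa$, and suppose that slot $i$ wins a block $s\in F_k(a)$ with occupant $a$. Then there is a block $e\ge s$ in the window such that:

- the occupant stays through block $e$;
- it wins at least $2^k$ blocks in $[s,e]$;
- $|F_k(a)\cap[s,e]|\le(1+k/2)2^k$.

For $k=0$, take $e=s$. Suppose the claim holds for $k$, and let $s\in F_{k+1}(a)$. Apply the claim for $k$ to obtain $e$.

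The piece of $s$ consists of consecutive elements of $F_k(a)$, and at least $\lambda2^{k+1}$ of them follow $s$. Since $(2+k/2)2^k\le\lambda2^{k+1}$, the piece contains the first $2^k$ elements of $F_k(a)$ after $e$. On $\mathcal G$, one of these, say $s'$, has $U_{i,s'}\le5\lambda/n_k$.

Consider the blocks $t=e+1,\dots,s'$ in order. Some $I\in\mathcal D(t)$ contains at least $2^k/\lambda$ of the occupant's wins in $[s,e]$. The last block of $I$ lies in $[s,s')$. Since $s$ and $s'$ are in the same piece, $I$ is not $k$-heavy. Thus $w_i(I)\ge c_i(I)/n_k$, and
$$\sigma_i\ge\frac1{2n_k}\ge\frac1{2N}.$$
So the occupant is retained through block $s'$ and is nominated there. It wins that block, because its flag is $1$ and $s'\in F_0$.

Apply the claim for $k$ at $s'$ to obtain $e'$. The occupant wins at least $2^{k+1}$ blocks in $[s,e']$, and
$$|F_{k+1}(a)\cap[s,e']|\le2\Big(1+\frac k2\Big)2^k+2^k=\Big(1+\frac{k+1}2\Big)2^{k+1}.$$
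This proves the claim.

**Step 5: counting.** Call $(i,s)$ an *opportunity* if $s$ belongs to the set $F_\kappa$ of slot $i$, and the slot is empty after the evictions in block $s$. Call it a *hit* if, in addition, $\psi_{i,s}=u(s)$.

A hit wins block $s$. On $\mathcal G$, it therefore yields at least $2^\kappa\ge M$ wins during one stay in one slot. Different hits yield different wins, so $S\ge M\cdot\#\text{hits}$.

By (2) and Lemma 4(a), on the event $S<S^\star$ there are at least $3m\ell/4-m\ell/2=m\ell/4$ opportunities.

Condition on all $U$. Reveal the variables $\psi$ slot by slot, and in time order within each slot. By seniority, whether $(i,s)$ is an opportunity is known before $\psi_{i,s}$ is revealed. So successive opportunities are hits independently, each with probability $\zeta/(mM)$. If opportunities run out, extend the sequence by independent coins with the same bias.

The number of successes among the first $m\ell/4$ terms is binomial with mean $\mu=\zeta\ell/(4M)$. Whether $\zeta=1$ or $\zeta=S^\star/(4V)$, we have
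$$M\mu/2\ge S^\star\qquad\text{and}\qquad\mu\ge125\lambda.$$
The first inequality uses $\ell\ge8S^\star$ and $\ell\ge32V$. The second uses $\ell\ge1000\lambda^2M$, $\ell\ge2000\lambda^4\sqrt{MV}$ and $S^\star\ge\sqrt{MV}$.

Thus $\mathcal G\cap\{S<S^\star\}$ forces the binomial below $\mu/2$, which has probability at most $e^{-\mu/8}$. Adding $\mathbb P(\mathcal G^c)$ gives at most $1/(2T)$, since $T$ exceeds an absolute constant. ∎

### A.4 Proof of Proposition 1

We have $\alpha\sqrt{MV}/4\le8\lambda\sqrt{dMT'}$. By Lemma 4(b), every pair $(g,h)$ therefore has expected gain at least $-8\lambda\sqrt{dT'C}$. This proves the proposition when $R<c_0\lambda^9\sqrt{dT'C}$, where $c_0$ is a large absolute constant.

Otherwise, let $g$ be the smallest power of two with $g\ge\lambda^4\sqrt{dT'/C}$. Since $R\le T'$, we have $T'>C$. Hence $1<g\le2\lambda^4\sqrt{dT'/C}$, and
$$R/g\ge c_0\lambda^5C/2\ge4\lambda K,\qquad\lambda^6V\le16000\,\lambda^2C.$$

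Put $\ell=\lfloor R/(4g\lambda^3)\rfloor$. For large $c_0$, we have $\ell\ge R/(8g\lambda^3)$ and $\ell\ge1000(\lambda^2C+\lambda^6V)$. By Lemma 1, some $h\ge g$ gives at least $2\lambda\ell$ good blocks. This pair is admissible, because $T'/h\ge\ell\ge1000\lambda^6\chi T'/h$ implies $q\le1/(1000\lambda^6)$.

The first target satisfies $T^{-1/2}\le\sqrt{MV}\le\ell/(2000\lambda^4)$. So at least one and at most $2\lambda$ stages have a target of at most $\ell/(1000\lambda^4)$. By Lemma 5, all of them finish with probability at least $1-2\lambda/T\ge1/2$. The last of them has a target of at least $\ell/(2000\lambda^4)$.

For this pair, the total number of wins therefore satisfies
$$\frac{\alpha\,\mathbb ES}4\ge\frac g{16\lambda}\cdot\frac\ell{4000\lambda^4}\ge\frac R{10^6\lambda^8}.$$
The pair is drawn with probability at least $\lambda^{-2}$. Averaging over pairs with Lemma 4(b) proves the proposition. ∎

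### A.5 Proof of Theorem 1

Let $\pi^l_t$ be the proposal of layer $l$, and let $R_l=\sum_{t=1}^T(v_t-\mathbb EJ_t(\pi^l_t))$. The layer $l_t$ is drawn independently of the proposals in episode $t$. Hence, for all $l$ and $l'$,
$$\mathbb E\sum_{t:\,l_t=l}\big(v_t-J_t(\pi^{l'}_t)\big)=\nu_lR_{l'}.\tag{3}$$
In particular, $\mathrm{Reg}=\sum_l\nu_lR_l$.

Fix $l\ge1$. Condition on all assignments $l_t$ and on all randomness of the lower layers, including the trajectories in their episodes. This fixes the episodes and reference policies of layer $l$. It leaves that layer's own randomness unaffected, because lower layers never use it.

Apply Proposition 1 to each epoch of layer $l$. If the layer has $n$ episodes, the values $\sqrt{T'}$ sum to at most $4\sqrt n$. Take expectations, using (3) and Jensen's inequality. With $B=c\lambda\sqrt{dTC}$,
$$\nu_l(R_{l-1}-R_l)\ge\gamma\nu_lR_{l-1}-B\sqrt{\nu_l}.$$

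Let $x_l=\max\{\nu_lR_l,0\}$. Since $\nu_{l-1}=\theta\nu_l$ and $1-\gamma\le\theta^2$,
$$x_l\le\theta x_{l-1}+B\sqrt{\nu_l},\qquad x_0\le\theta^LT\le1.$$
Also $\nu_L\le\gamma$, so $\sum_l\sqrt{\nu_l}\le\sqrt\gamma/(1-\sqrt\theta)\le4/\sqrt\gamma$. Summing the recursion gives
$$\mathrm{Reg}\le\frac2\gamma\Big(1+\frac{4B}{\sqrt\gamma}\Big)\le c\lambda^{16}\sqrt{dTC}.$$

It remains to count memory. A slot stores a learner index. For each $I\in\mathcal D(s)$, it also stores the numbers of wins by the slot and by its current occupant. These counters add when intervals merge, and they determine the scores. So a slot takes $O(\lambda^2)$ bits.

Since $X_{i,t}\in\{0,\pm1/q\}$, two counters determine a lane's wealth and running sum. Thus a layer uses $O(N\lambda^4)$ bits and $O(\lambda^3)$ running learners. There are $O(\lambda^{11})$ layers. ∎

### A.6 Proof of Theorem 2

All rewards are Bernoulli. In a *null* task, action $0$ has mean $1/2$ and every other action has mean $1/2-\Delta$. Every learner of $\mathcal L_A$ is suitable for it. A task *planted at learner $a$* differs in one action $X$, drawn uniformly from $\{a\}\times[A]$, whose mean is $1/2+\Delta$.

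Let $\Sigma$ denote the agent's memory at the start of a task, together with its random string.

**Lemma 6.** Consider a task of $\tau$ episodes that is planted with probability $\beta\le1/2$, independently of $\Sigma$, and is null otherwise. Suppose that, given planting, the law of $(\Sigma,X)$ is within total variation $1/8$ of the product of its marginals. Suppose also that every value of $X$ has probability at most $1/Y$. For $\Delta=\min\{1/4,\sqrt{Y/(\beta\tau)}\}$, the expected regret on the task is at least $c\min\{\beta\tau,\sqrt{\beta\tau Y}\}$.

*Proof.* Let $n_0$ be the expected number of plays of nonzero actions in the null task. If $n_0\ge\min\{\tau/8,\,Y/(512\Delta^2)\}$, the null case contributes at least $\Delta n_0/2\ge c\beta\tau\Delta$.

Otherwise, let $\mathcal E$ be the event that action $0$ is played at least $\tau/2$ times. By Markov's inequality, it has probability at least $3/4$ in the null task.

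Draw $(\Sigma,X)$ from the product law. The relative entropy from the null experiment to the planted one is then at most $16\Delta^2n_0/Y\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Returning to the true law costs another $1/8$.

So $\mathcal E$ has probability at least $1/2$ in the planted task, which contributes at least $\beta\tau\Delta/4$. ∎

We verify the hypotheses of Lemma 6 in two ways. In both, each task draws an index $i$, its planting coin and its element of $[A]$ independently of the past.

**(I) Known labels.** The task's learner is $i$. Suppose that, given planting, each index has probability at most $1/n$. Then $X$ is independent of $\Sigma$, and the lemma applies with $Y=An$.

**(II) Hidden labels.** Before the first task, draw $z_1,\dots,z_M$ independently and uniformly from $[M]$. The task's learner is $z_i$. Suppose that, given planting, each index has probability at most $1/N$.

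The labels are independent of each other and of the random string, so the mutual informations satisfy $\sum_k\mathrm I(\Sigma;z_k)\le\mathrm I(\Sigma;z)\le b$. Hence, given planting,
$$\mathrm I(\Sigma;X)\le\mathrm I(\Sigma;z_i\mid i)\le b/N\le1/32.$$
The action $X$ is uniform on $[M]\times[A]$. By Pinsker's inequality, the lemma applies with $Y=AM$.

We now prove the theorem. First, any sequence $u'$ of at most $f_u(n-1)$ tasks that uses at most $n$ learners satisfies $f_{u'}\le f_u$. For arguments below $n$, this follows from the number of tasks.

For arguments at least $n$, the curve $f_{u'}$ counts only first occurrences, so it is at most $\min\{n,f_u(n-1)\}$. Let $D$ be the number of distinct learners in $u$, so that $f_u\ge D$ everywhere. If $f_u(n-1)>D$, then some finite $r_j$ is at least $n$, and so $n\le D$. Thus the minimum is at most $D$ in either case.

Next, let
$$\Gamma=\max\Big\{\max_{1\le n\le N}nf_u(n-1),\ Mf_u(N)\Big\}.$$
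By (1), $C_N(u)\le(2+\ln M)\Gamma$. There are two cases.

- If $\Gamma=nf_u(n-1)$, use $K'=f_u(n-1)$ tasks of type (I), with $i$ uniform on $[n]$.
- Otherwise, use $K'=f_u(N)\le f_u(N-1)$ tasks of type (II), with $i$ uniform on $[N]$.

In both cases, $f_{u'}\le f_u$ and $K'Y=A\Gamma$. Take $\beta=1/2$, and give each task at least $\lfloor T/K'\rfloor$ episodes. Summing Lemma 6 over the tasks gives expected regret at least $c\min\{T,\sqrt{AT\Gamma}\}$. Some realization of the stream attains this bound. ∎

### A.7 Proof of Theorem 3

**(a)** Rank the learners by probability, and let $t(n)$ count the tasks whose learner has rank above $n$. Following Sleator and Tarjan (1985), we claim that
$$f_u(2n)\le2t(n)+2n.$$
This is clear for $n=0$. For $n\ge1$, cut $u$ greedily into maximal phases with at most $2n$ distinct learners. Only the first occurrence of a learner in a phase can have $r_j>2n$. Every phase but the last contains at least $n$ tasks of rank above $n$. This proves the claim.

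Let $N'=\min\{2N,M\}$. Finite reuse distances are at most $M$, so $f_u(N')=f_u(2N)$. By (1),
$$C_{N'}(u)\le2\sum_{n<N}f_u(2n)+Mf_u(2N)\le6\sum_j\phi_N(\operatorname{rank}u_j)+4MN.$$
The right side has mean $6K\bar c_N(p)+4MN$. Apply Theorem 1 conditionally on the tasks, and then use Jensen's inequality and $T=K\tau$.

**(b)** Let $\beta_n=\sum_i\min\{p_i,p_n\}$. Then $\beta_1=1$, $\beta_n\ge np_n$ and $\beta_n\ge\sum_{i\ge n}p_i$. Put
$$\Gamma=\max\Big\{\max_{1\le n\le N}n\beta_n,\ M\beta_N\Big\}\ge1.$$
We have $\bar c_N(p)\le\sum_{n\le N}\beta_n+M\beta_N\le(2+\ln M)\Gamma$.

If $\Gamma=n\beta_n$, use construction (I). Otherwise, set $n=N$ and use construction (II). In either case, draw $i\sim p$ and plant with probability $\min\{p_i,p_n\}/(2p_i)$.

The overall planting probability is $\beta=\beta_n/2\ge1/(2M)$. Given planting, each index has probability at most $1/n$. Moreover, $\beta Y=A\Gamma/2$ and $\beta\tau\ge AM\ge Y$. Lemma 6 therefore gives regret at least $c\sqrt{A\tau\Gamma}$ per task.

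In construction (II), fix labels $z$ for which the total regret is at least its average. The tasks are then i.i.d. Their learner probabilities arise from $p$ by merging entries, which cannot increase any sorted tail sum. ∎

## B Auxiliary Theorems and Lemmas

**Freedman's inequality** (Freedman, 1975, Theorem 1.6). Let $\xi_t$ be martingale differences with $|\xi_t|\le a$, whose conditional variances sum to at most $v$. The probability that some prefix sum is at most $-x$ is at most $\exp(-x^2/(2v+2ax))$.

**Chernoff bounds.** Let $Q$ be a sum of independent indicators with mean $\mu$. Then $\mathbb P(Q\ge2\mu)\le e^{-\mu/3}$, $\mathbb P(Q\le\mu/2)\le e^{-\mu/8}$, and $\mathbb P(Q\ge x)\le e^{(e-1)\mu-x}$.

**Divergence decomposition** (Lattimore and Szepesvári, 2020, Lemma 15.1). Suppose two bandit problems differ in one action. The relative entropy between the laws of an agent's history equals the expected number of plays of that action in the first problem, times the relative entropy between its two reward laws. For Bernoulli means $1/2-\Delta$ and $1/2+\Delta$ with $\Delta\le1/4$, the latter is at most $16\Delta^2$.

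**Pinsker's inequality.** The total variation distance between two laws is at most the square root of half their relative entropy.

**UCB** (Slivkins, 2019, Chapter 1). Consider a stationary bandit with $A+1$ actions and rewards in $[0,1]$. With confidence radius $\sqrt{c\log T/n}$ after $n$ plays, for a sufficiently large $c$, UCB has pseudo-regret $O(\sqrt{As\log T})$ in $s\le T$ rounds with probability at least $1-T^{-5}$.
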